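# Smoothed conditioning of the global optimum for a nonconvex optimal power flow problem with capped prices

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the redispatch of generators in a lossy meshed power network after a small change in load. Linearizing the power flow equations, or running saddle-point dynamics on them, is justified when the global optimum of the nonconvex problem is nondegenerate. Nondegeneracy is known to be generic, but this does not say how small the change must be. We give a quantitative answer for every program with $C^3$ data, box constraints, and $m$ equality constraints. Let all linear cost coefficients and right-hand sides carry independent Gaussian noise of standard deviation $\sigma$. Outside an event of probability $\delta$, if a penalty of weight $\Lambda$ on constraint violation is exact, then the global optimum satisfies linear independence, strict complementarity, and quadratic growth with margin $1/\kappa$. Here $\kappa=P^{O(\log(m+2))}$, where $P$ is linear in the dimensions, the derivative bounds, $\Lambda$, $1/\sigma$, and $1/\delta$. Consequently, after any load change of size $\kappa^{-O(1)}$ leading to such an instance, distributed saddle-point dynamics started at the previous global optimum converge exponentially to the new one. For convex costs, the linearized problem predicts the new optimal cost to second order.**

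## I. Introduction

Cherukuri, Domínguez-García, and Cortés [1] propose to respond to a load change by linearizing the lossy power flow equations and solving the resulting convex problem with distributed saddle-point dynamics. Their approach rests on two qualitative statements: the linearization is nearly optimal when the change is small enough, and a slight perturbation of the data removes degeneracy. The problem one wants to solve, however, is the nonconvex one. Its global optimum is selected from possibly exponentially many local optima, so it could be nearly degenerate even when each of them, taken alone, is unlikely to be. If that happened, "small enough" would mean exponentially small in the size of the network. We show that, with high probability over the perturbation, this does not happen when prices are capped.

*Literature review:* Optimal power flow (OPF) is strongly NP-hard [2], and standard benchmarks have multiple local optima [3]. Exact relaxations and the absence of spurious optima are known under structural conditions, notably on trees [4], [5]. For treewidth $\tau$, accuracy $\epsilon$ can be reached in time scaling as $\epsilon^{-O(\tau)}$ [6].

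Near a nondegenerate optimum, the solution depends smoothly on the data [7], the augmented Lagrangian has a saddle point [8], and primal-dual dynamics converge locally [9]. The constants in these results depend on the unknown margin of nondegeneracy. Sard's theorem shows that this margin is positive for almost every perturbation [10], [11]. Its quantitative version [12] has constants at least exponential in the dimension.

Polynomial probabilistic bounds are known for linear programs and matrix games with random matrices [13]–[15], and for binary optimization [16], [17]. They rely on linearity or on a discrete feasible set. We know of no earlier subexponential bound for general nonconvex programs.

*Statement of contributions:* Theorem 4.1 bounds the smoothed condition number of the global optimum of any price-capped $C^3$ program by a quasi-polynomial. The constraint Jacobian is not perturbed, so the topology and the admittances are arbitrary. For OPF, the bound is polynomial when the power flow Jacobian is well conditioned and boundedly many network limits are nearly binding. We deduce a radius of validity for the linearized problem, a basin and a rate for the distributed dynamics, and, for bounded treewidth and degree, a quasi-polynomial procedure for reaching that basin. These deductions follow classical local arguments. What is new in them is that the constants are known a priori.

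The proof of Theorem 4.1 has three steps. First, cost noise makes the optimizer Hölder-1/2 in the load, in coordinates that unfold the box constraints. This is a continuous relative of the isolation lemma [18], [16]. Second, we bound the near-critical values of a quadratic map. Third, we combine the two to show that the numerical corank of the constraints falls by a constant factor each time the scale is refined polynomially. Passing from smooth maps to Taylor polynomials is Yomdin's idea [12]. That $k$ quadrics in $n$ variables have complexity $n^{O(k)}$ is a principle from [19], [20].

## II. Preliminaries

We collect here the notation and three classical facts.

*1) Notation:* The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norm of linear and multilinear maps. The singular values of $J\in\mathbb R^{m\times n}$ are the square roots of the $m$ eigenvalues of $JJ^\top$. Logarithms are natural. For a box $X$ and $x\in X$, $\Pi_X(x,v)$ is the projection of $v$ onto the tangent cone of $X$ at $x$. Projected systems with Lipschitz fields have unique Carathéodory solutions [21].

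*2) Measure and algebra:*

(F1) If $\lambda:\mathbb R\to\mathbb R$ is monotone with total variation at most $v$, then the set of $\tau$ such that $|\lambda(\tau+u)-\lambda(\tau)|>A|u|$ for some $u$ has outer measure at most $5v/A$. This follows from the Vitali covering lemma.

(F2) Let $U:\mathbb R^k\to[-1,1]^k$ have components $p_l/p_0$, where $p_0>0$ and all $p_l$ are polynomials of degree at most $e$. Then $\int|\det DU|\le(2e)^k$. Indeed, each value has at most $e^k$ nonsingular preimages by Bézout's theorem, and the area formula applies.

(F3) For $J\in\mathbb R^{k\times n}$, $\det(JJ^\top)$ is the sum of the squares of the $k\times k$ minors of $J$ (Cauchy–Binet).

## III. Problem Statement

We use the network model of [1] without linearizing it. There are $N$ buses with fixed voltage magnitudes $v_i$ and loads $\ell_i$, and a set $\mathcal E$ of oriented lines with conductances $\mathsf g_{ij}$ and susceptances $\mathsf b_{ij}$. The variables are the generations $u_i$, the angles $\theta_i$, the angle differences $\theta_{ij}$, and the flows at both ends of each line. We set $\theta_1=0$, and $u_i=0$ at buses without a generator. The equations are

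$$
\begin{aligned}
&f_{ij}^{(i)}=\mathsf g_{ij}v_i^2-v_iv_j(\mathsf g_{ij}\cos\theta_{ij}+\mathsf b_{ij}\sin\theta_{ij}),\\
&f_{ij}^{(j)}=-\mathsf g_{ij}v_j^2+v_iv_j(\mathsf g_{ij}\cos\theta_{ij}-\mathsf b_{ij}\sin\theta_{ij}),\\
&\theta_{ij}=\theta_i-\theta_j,\qquad \sum_{j:(i,j)\in\mathcal E}f_{ij}^{(i)}-\sum_{j:(j,i)\in\mathcal E}f_{ji}^{(i)}=u_i-\ell_i .
\end{aligned}\tag{1}
$$

Each variable lies in a compact interval of positive length, and the objective is the total generation cost. After rescaling the intervals, OPF has the form

$$
\text{minimize } F(x)=F_0(x)+c^\top x\quad\text{subject to } g(x)=b,\ \ x\in X=[0,1]^n, \tag{2}
$$

with $g:X\to\mathbb R^m$. The loads enter through $b$. We assume only that $F_0$ and $g$ are $C^3$, with derivatives of orders one to three bounded by $\Gamma$ on $X$. Models with variable voltages and reactive power also fit (2).

*Perturbation.* All entries of $c$ and of $b-\bar b$ are independent $\mathcal N(0,\sigma^2)$ variables, where $\bar b$ is arbitrary and $0<\sigma\le1$. For OPF, $b-\bar b$ consists of load errors and offsets in the line equations. The vector $c$ perturbs the bids and also puts small charges on the flows and angles.

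*Price cap.* We say that (2) is *$\Lambda$-capped* if some feasible point minimizes

$$\Psi(x)=F(x)+\Lambda\|g(x)-b\|$$

over $X$. Equivalently, no change $\Delta$ in $b$ lowers the optimal cost by more than $\Lambda\|\Delta\|$.

*Remark 3.1: (Penalty prices give a cap):* Dispatch software commonly allows each equation to be violated at a price $\pi$. To model this, add $M(s_j^+-s_j^-)$ to $g_j$ and $\pi M(s_j^++s_j^-)$ to $F_0$, where $s_j^\pm\in[0,1]$ and $M\ge1+\max_X\|g-\bar b\|_\infty$. Suppose $\|c\|_\infty\le 1$ and $\|b-\bar b\|_\infty\le1$. Then any residual $r$ can be removed through $s^\pm$ at cost at most $(\pi+1)\|r\|_1$, so the problem is $\sqrt m(\pi+1)$-capped. •

The augmented Lagrangian is

$$L_\rho(x,\mu)=F(x)+\mu^\top(g(x)-b)+\tfrac\rho2\|g(x)-b\|^2 .$$

A vector $\mu$ is a *multiplier* at $x$ if $\nabla_xL_0(x,\mu)^\top(x'-x)\ge0$ for all $x'\in X$. Given $\delta\in(0,1)$, let

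$$P=C_0\,(n+m+\Gamma+\Lambda+1/\sigma+1/\delta),$$

where $C_0$ is a sufficiently large absolute constant. To define the *corank* $k(x)\le m$, delete from $Dg(x)$ the columns with $x_i\notin[1/P,1-1/P]$, and count the singular values of the remaining matrix that are smaller than $1/P$.

Our aim is to bound the margin of nondegeneracy of the global optimizer of (2), and with it the size of the load changes that a local method can follow.

## IV. Conditioning and Distributed Solution

We first state the main result, whose proof is in the Appendix. We then apply it to the linearized problem and to the saddle-point dynamics.

### A. Conditioning of the global optimum

*Theorem 4.1: (Smoothed conditioning):* There is an absolute constant $C$ such that the following holds with probability at least $1-\delta$. If (2) is $\Lambda$-capped, then it has a unique global optimizer $x_*$, with a multiplier $\mu_*$ satisfying $\|\mu_*\|\le\Lambda$. Let $p=\nabla_xL_0(x_*,\mu_*)$ and $F_*=F(x_*)$. For every

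$$\kappa\ge P^{\,C\log(k(x_*)+2)},$$

and in particular for $\kappa=P^{C\log(m+2)}$:

(i) *(Strict complementarity)* Each coordinate is either *free*, meaning that $(x_*)_i\in[1/\kappa,1-1/\kappa]$, or satisfies $(x_*)_i\in\{0,1\}$ and $|p_i|\ge1/\kappa$.

(ii) *(Linear independence)* There is a matrix $R$ with $Dg(x_*)R=I$ and $\|R\|\le\kappa$ whose rows vanish outside the free coordinates.

(iii) *(Global growth)* For all $x\in X$ and $\rho\ge\kappa$,

$$\min\{\Psi(x),\,L_\rho(x,\mu_*)\}\ge F_*+\|x-x_*\|^2/\kappa .$$

In particular, $(x_*,\mu_*)$ is a global saddle point of $L_\rho$.

*Remark 4.2: (Few congested lines):* In (1) there are $m=N+3|\mathcal E|$ equations and $m-1$ variables other than $u$. The columns of these variables form the power flow Jacobian. Suppose that at $x_*$ it has $m-1$ singular values of size at least $1/P$, and that at most $q$ of these variables are within $1/P$ of a bound. Then $k(x_*)\le q+1$, and one can take $\kappa=P^{C\log(q+3)}$, however many generators are at their limits. •

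We call (2) *$\kappa$-regular* if $\kappa\ge P^{10}$ and the conclusions of Theorem 4.1 hold for this $\kappa$. The rest of this section is deterministic. We use repeatedly that $R^\top p=0$, and that the second and third derivatives of $L_0(\cdot,\mu_*)$ are bounded by $P^2$.

### B. Validity of the linearized problem

Let $b^0=b+\Delta$ be the right-hand side before the load changed, and let $x^0$ be a global optimizer for $b^0$. The linearized problem is

$$
\text{minimize } F(x)+\gamma\|x-x^0\|^2\quad\text{subject to } Dg(x^0)(x-x^0)=-\Delta,\ \ x\in X. \tag{3}
$$

The choice $\gamma=0$ corresponds to the ℓOPF problem of [1].

*Theorem 4.3: (Radius of validity):* Let (2) be $\kappa$-regular and $\|\Delta\|\le\kappa^{-4}$. Then the problem with right-hand side $b^0$ is feasible. Each of its global optimizers $x^0$ has a unique multiplier $\mu^0$, and

$$\|(x^0,\mu^0)-(x_*,\mu_*)\|\le\kappa^3\|\Delta\|.$$

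If $F_0$ is convex and $\gamma\in\{0,1\}$, then (3) is feasible and each of its optimizers satisfies $|F(x)-F_*|\le\kappa^3\|\Delta\|^2$. For $\gamma=1$, it also satisfies $\|g(x)-b\|\le\kappa^3\|\Delta\|^2$.

*Proof:* On the ball $\|v\|\le2\|\Delta\|$, the point $x_*+Rv$ lies in $X$. The map $v\mapsto v+b^0-g(x_*+Rv)$ sends $0$ to $\Delta$ and has Lipschitz constant at most $2P\kappa^2\|\Delta\|\le1/2$ on this ball. Its fixed point gives $\tilde x\in X$ with $g(\tilde x)=b^0$, and

$$L_0(x^0,\mu_*)\le L_0(\tilde x,\mu_*)\le F_*+2P^2\kappa^2\|\Delta\|^2 .$$

Comparing with (iii) for $\rho=\kappa$ gives

$$\|x^0-x_*\|\le2P\kappa^{3/2}\|\Delta\|,\qquad |F(x^0)+\mu_*^\top\Delta-F_*|\le2P^2\kappa^2\|\Delta\|^2. \tag{4}$$

Hence the free coordinates of $x^0$ lie in $(0,1)$, and $S=Dg(x^0)R$ satisfies $\|S-I\|\le1/2$. A multiplier $\mu^0$ therefore exists, and it solves $S^\top(\mu^0-\mu_*)=-R^\top\nabla_xL_0(x^0,\mu_*)$. So it is unique, and $\|\mu^0-\mu_*\|\le4P^3\kappa^{5/2}\|\Delta\|$. This proves the first claim.

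Let $\underline F=F(x^0)+(\mu^0)^\top\Delta$. By convexity and the multiplier inequality, $F\ge\underline F$ on the feasible set of (3). The point $\check x=x^0-RS^{-1}\Delta$ is feasible for (3), and the multiplier inequality is an equality there. Thus

$$F(\check x)+\|\check x-x^0\|^2\le\underline F+4P\kappa^2\|\Delta\|^2 .$$

With (4) and the bound on $\mu^0-\mu_*$, this gives the estimate on the cost. For $\gamma=1$ it also gives $\|x-x^0\|^2\le4P\kappa^2\|\Delta\|^2$, and Taylor's theorem bounds $\|g(x)-b\|$. ∎

### C. Saddle-point dynamics for the nonconvex problem

Consider the projected dynamics of [1], with the exact equations and a penalty weight $\rho$:

$$\dot x=\Pi_X\big(x,-\nabla_xL_\rho(x,\mu)\big),\qquad\dot\mu=g(x)-b. \tag{5}$$

*Theorem 4.4: (Exponential convergence to the global optimum):* Let (2) be $\kappa$-regular, let $\rho\ge\kappa$, and write $z=(x-x_*,\mu-\mu_*)$. Every solution of (5) with $x(0)\in X$ and $\|z(0)\|\le\rho^{-3}$ satisfies

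$$\|z(t)\|\le2e^{-t/\rho^7}\|z(0)\| .$$

This applies to the solution starting at $(x^0,\mu^0)$ whenever $\|\Delta\|\le\rho^{-6}$.

*Proof:* Write $z=(h,\nu)$ and $\Phi=L_\rho(\cdot,\mu_*)$, and work in the region $\|z\|\le2\rho^{-3}$. The second and third derivatives of $\Phi$ are bounded by $P^3\rho$. By (i), $x_*+2h\in X$. The midpoint rule and (iii) give

$$\nabla\Phi(x)^\top h\ge\tfrac12\big(\Phi(x_*+2h)-F_*\big)-\tfrac16P^3\rho\|h\|^3\ge\tfrac{3}{2\rho}\|h\|^2 .$$

We have $h^\top\Pi_X(x,v)\le h^\top v$ and $\|g(x)-b-Dg(x)h\|\le P\|h\|^2$. Therefore

$$\tfrac{d}{dt}\tfrac12\|z\|^2\le-\nabla\Phi(x)^\top h+P\|\nu\|\|h\|^2\le-\|h\|^2/\rho .$$

Let $Y=\nu^\top R^\top h$. The projection does not act on the free coordinates. Also, $\|R^\top\nabla\Phi(x)\|\le P^3\rho^2\|h\|$ and $\|Dg(x)R-I\|\le1/2$. Hence

$$\dot Y\le P\rho\|h\|^2+P^3\rho^2\|h\|\|\nu\|-\tfrac12\|\nu\|^2\le\tfrac12\rho^5\|h\|^2-\tfrac14\|\nu\|^2 .$$

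The function $V=\frac12\|z\|^2+\rho^{-6}Y$ lies between $\frac14\|z\|^2$ and $\frac34\|z\|^2$, and $\dot V\le-\frac14\rho^{-6}\|z\|^2\le-2\rho^{-7}V$. So $\|z(t)\|\le\sqrt3e^{-t/\rho^7}\|z(0)\|$, and the solution never leaves the region. The last claim follows from Theorem 4.3. ∎

*Remark 4.5: (Distributed implementation):* Assign each variable and each equation of (1) to a bus at which it is located. Every equation involves one bus or two adjacent buses, and the cost is separable. Each bus can therefore run its part of (5) from its own data and the variables, residuals, and multipliers of its neighbors. •

When no previous optimum is available, low treewidth provides a starting point.

*Corollary 4.6: (Cold start):* Let (2) be $\kappa$-regular. Suppose a tree decomposition of the variables of width $\tau$ is given, such that each $g_j$ depends on one bag and $F_0$ is a sum of terms that each depend on one bag. Then a point with $\|z\|\le\kappa^{-3}$ can be computed with $\kappa^{O(\tau+1)}$ arithmetic operations and evaluations of these functions and their gradients. From there, (5) with $\rho=\kappa$ comes within $\epsilon<1$ of the global optimum in time $\kappa^7\log(1/\epsilon)$.

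*Proof:* Use dynamic programming to minimize $\Psi_1=F+\Lambda\|g-b\|_1\ge\Psi$ over the grid of mesh $1/\lceil\kappa^{12}\rceil$. The grid point nearest to $x_*$ differs from it only in free coordinates, so $\Psi_1\le F_*+\kappa^{-11}$ there. By (iii), the grid minimizer $x$ satisfies $\|x-x_*\|\le\kappa^{-5}$. By (i), this identifies the free coordinates. Choose $\mu$ to minimize the norm of the free part of $\nabla_xL_0(x,\mu)$. By (ii), $\|\mu-\mu_*\|\le2P^2\kappa^{-4}$. ∎

For OPF on a network of bounded treewidth and degree, $\tau$ is bounded. With probability $1-\delta$, every capped instance is then solved globally with an effort that is quasi-polynomial in $P$ and logarithmic in $1/\epsilon$.

## V. Example

For general programs, the price cap cannot be dropped. Take $m=n$, $\bar b_i=1/2$, $\sigma=1/(100n)$, and the equations

$$x_1=b_1,\qquad x_{i+1}-\tfrac14\sin(\omega x_i)=b_{i+1},$$

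where $\omega$ is a large constant multiple of $1/\sigma$. Then $\Gamma=O(n^3)$, and the unique solution is interior to $X$ with probability at least $0.99$.

Given $b_1,\dots,b_{i-1}$, the variable $\omega x_i$ is Gaussian with variance at least one. Hence the conditional mean of $|\frac\omega4\cos(\omega x_i)|^{-1/2}$ is $O(\omega^{-1/2})$, which is at most $1/2$. By Markov's inequality,

$$\Big|\frac{\partial x_n}{\partial b_1}\Big|=\prod_{i<n}\Big|\frac\omega4\cos(\omega x_i)\Big|\ge2^{n-1}$$

with probability at least $1-2^{-(n-1)/2}$. So (ii) requires an exponentially large $\kappa$.

## VI. Conclusions

After Gaussian perturbation of costs and right-hand sides, the global optimum of a price-capped smooth nonconvex program is, with high probability, nondegenerate with an inverse quasi-polynomial margin. This quantifies the load changes for which linearization is valid and for which distributed saddle-point dynamics follow the global optimum. The result is asymptotic: our proof gives $C=10^4$, far too large for tuning a controller. We do not know whether a polynomial bound holds in general, or whether it suffices to perturb only bids and loads. Both questions are left for future work.

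## Appendix

Here we prove Theorem 4.1. Since $C_0$ is large, absolute constants can be absorbed into a factor $P$. Set $T=P^6$ and $\eta=e^{-P}$. For $x\in X$, define $y\in[0,\pi/2]^n$ by $x_i=\sin^2y_i$.

*Lemma A.1: (Growth in unfolded coordinates):* Fix $b$. With probability at least $1-\delta/2$ over $c$, the function $\Psi$ has a unique minimizer $x_*$ on $X$, and for all $x\in X$,

$$\|x-x_*\|^2\le T\big(\Psi(x)-\Psi(x_*)\big),\qquad\|y-y_*\|^2\le T\big(\Psi(x)-\Psi(x_*)+\eta\big). \tag{A.1}$$

*Proof:* Fix $i$ and all entries of $c$ except $\tau=c_i$. Minimizing $\Psi$ over the other coordinates with $x_i=a$ gives $\psi(a)+\tau a$, where $\psi$ is continuous. Choose a minimizer $a(\tau)$ for each $\tau$. This selection is nonincreasing in $\tau$.

Let $\lambda(a)=\log\frac{a+\eta}{1-a+\eta}$ and $A=40P^4$. The monotone function $\lambda(a(\cdot))$ has variation at most $4P$, and $\tau$ has density at most $P$. By (F1), except with probability $1/(2P^2)$,

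$$|\lambda(a(\tau+u))-\lambda(a(\tau))|\le A|u|\quad\text{for all }u .$$

Assume this holds, and write $a_*=a(\tau)$. Given $a\in[0,1]$, put $\bar a=(a+a_*)/2$ and $u=(\lambda(a_*)-\lambda(\bar a))/A$. Then $a(\tau+u)$ lies between $a_*$ and $\bar a$. Optimality of $a(\tau+u)$ and of $a_*$ gives

$$
\begin{aligned}
\psi(a)+\tau a-\psi(a_*)-\tau a_*&\ge u\,\big(a(\tau+u)-a\big)\ge\tfrac12|u|\,|a-a_*|\\
&\ge\frac{(a-a_*)^2}{4A}\Big[\frac1{a+a_*+\eta}+\frac1{2-a-a_*+\eta}\Big].
\end{aligned}
$$

The last step bounds $\lambda'$ from below between $a_*$ and $\bar a$.

By a union bound, this holds for all $i$ except with probability $\delta/2$. The bracket is at least one, which gives uniqueness and the first inequality of (A.1).

For the second, note that $(\sqrt a-\sqrt{a_*})^2\le\frac{(a-a_*)^2}{a+a_*+\eta}+\eta$, and likewise for $1-a$ and $1-a_*$. The points $(\sqrt a,\sqrt{1-a})$ lie on a quarter circle, where a squared arc is at most twice its squared chord. Hence $|y_i-(y_*)_i|^2\le8A(\Psi(x)-\Psi(x_*))+4\eta$. Summing over $i$ finishes the proof. ∎

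The next bound is exponential in the number of equations but not in the number of variables.

*Lemma A.2: (Near-critical values of quadratic maps):* Let $q:\mathbb R^{d-1}\to\mathbb R^k$ be a polynomial map of degree at most two, and let $\epsilon>0$. The closed set

$$\mathcal A=\{(q(\xi),w):\ \|\xi\|\le1,\ w\in\mathbb R^k,\ \|Dq(\xi)^\top w\|\le\epsilon\}\subset\mathbb R^{2k}$$

has volume at most $(200d^3)^{k+1}\epsilon^k$.

*Proof:* Put $\hat\xi=(1;\xi)$. Choose real symmetric matrices $H_1,\dots,H_k$ with $q_j(\xi)=\hat\xi^\top H_j\hat\xi$, and let $H_0=\mathrm{diag}(1,0,\dots,0)$. For $\omega=(w_0;w)\in\mathbb R^{k+1}$, define

$$H(\omega)=\sum_{j=0}^kw_jH_j,\qquad U(\omega)=\epsilon\,\big(H(\omega)+\mathrm i\epsilon I\big)^{-1}.$$

Then $U^\top=U$, $\|U\|\le1$, and $\partial_jU=-\epsilon^{-1}UH_jU$. We regard $U$ as a map into $[-1,1]^{2d^2}$. Its components are polynomials of degree at most $2d$ divided by $\det(H^2+\epsilon^2I)>0$. By (F2) and (F3),

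$$\int_{\mathbb R^{k+1}}\sqrt{\det(DU^\top DU)}\,d\omega\le(2d^2)^{k+1}(4d)^{k+1}. \tag{A.2}$$

Let $(\beta,w)=(q(\xi),w)\in\mathcal A$ and $|w_0+w^\top\beta|\le\epsilon$. The last $d-1$ entries of $H\hat\xi$ equal $\frac12Dq(\xi)^\top w$, and $\hat\xi^\top H\hat\xi=w_0+w^\top\beta$. Hence $\|H\hat\xi\|\le2\epsilon$. It follows that $\hat\xi=U\zeta$ for a complex vector $\zeta$ with $\|\zeta\|^2=\|H\hat\xi\|^2/\epsilon^2+\|\hat\xi\|^2\le6$. Therefore

$$\hat\xi^\top H_j\hat\xi=-\epsilon\,\mathrm{Re}\,\mathrm{tr}\big(\partial_jU\,\zeta\zeta^\top\big),\qquad j=0,\dots,k .$$

Thus $(1;\beta)$ belongs to the ellipsoid $E(\omega)$, the image under $\epsilon DU(\omega)^\top$ of the ball of radius six. Its volume is at most $(12\epsilon)^{k+1}\sqrt{\det(DU^\top DU)}$.

The ellipsoid contains the cone joining the origin to its slice at first coordinate one. That slice therefore has $k$-dimensional volume at most $(k+1)\,\mathrm{vol}\,E(\omega)$. Integrating over $\omega$ and using (A.2) gives

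$$2\epsilon\,\mathrm{vol}\,\mathcal A\le(k+1)(96d^3\epsilon)^{k+1}. \qquad∎$$

*Lemma A.3: (Reduction of the corank):* Let $G:\mathbb R^n\to\mathbb R^m$ have derivatives of orders one to three bounded by $P$. Let $S\subset\mathbb R^m$ and $y:S\to\mathbb R^n$ be Borel, with

$$G(y(b))=b,\qquad\|y(b)-y(b')\|^2\le P^8\max\{\|b-b'\|,\eta\}. \tag{A.3}$$

Let $k_s(b)$ count the singular values of $DG(y(b))$ that are at most $s$. Let $0<s\le1$ and $s'=sP^{-100}$, and let $Q$ be an axis-parallel cube of diameter $s^2P^{-108}\ge\eta$. Then the points $b\in Q\cap S$ with $k_{s'}(b)>\frac34k_s(b)$ fill a fraction at most $2P^{-4}$ of $Q$.

*Proof:* Set $K=P^{50}$ and $r=s/K$, so that $s'=r/K$ and $r\le1/K$. Fix $k\ge1$ such that $k_s(b_0)=k$ for some $b_0\in Q\cap S$. It suffices to show that the points of $Q\cap S$ with $k'=k_{s'}(b)\ge3k/4$ fill a fraction at most $P^{-4k}$ of $Q$, and then to sum over $k$.

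*Step 1: a quadratic model.* Let $y_0=y(b_0)$, $J=DG(y_0)$, and $\mathsf H=D^2G(y_0)$. Let $W$ be spanned by the $k$ left singular vectors of $J$ with singular value at most $s$, and let $\mathcal N=(J^\top W^\perp)^\perp$. Then $J$ maps $\mathcal N$ into $W$ with norm at most $s$. It maps $\mathcal N^\perp$ into $W^\perp$, multiplying lengths by at least $s$. Subscripts denote orthogonal projections. Define $q:\mathcal N\to W$ by

$$q(\xi)=J\xi/r+\tfrac12\mathsf H(\xi,\xi)_W .$$

Take $b\in Q\cap S$, and put $h=y(b)-y_0$ and $\xi=h_{\mathcal N}/r$. By (A.3), $\|h\|\le r$. Taylor's theorem gives $\|Jh\|\le Pr^2$, so $\|h-h_{\mathcal N}\|\le Pr/K$. Expanding to second order, $\beta=(b-b_0)_W/r^2$ satisfies

$$\|\beta-q(\xi)\|\le P^2/K+Pr/6\le\epsilon:=8P^2/K. \tag{A.4}$$

Also, $\|Dq(\xi)\|\le K+P\le2K$.

*Step 2: the model inherits the corank.* Let $w$ be a unit vector with $\|DG(y(b))^\top w\|\le s'$. Then $\|J^\top w\|\le2Pr$, so $\|w_{W^\perp}\|\le2P/K$.

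The matrix $M=J+\mathsf H(h_{\mathcal N},\cdot)$ is within $(P^2+P/2)r/K$ of $DG(y(b))$. Since $(J^\top w_{W^\perp})_{\mathcal N}=0$,

$$r\|Dq(\xi)^\top w_W\|=\|(M^\top w_W)_{\mathcal N}\|\le\|M^\top w\|+Pr\|w_{W^\perp}\|\le4P^2r/K .$$

Moreover, $\|w_W\|\ge1/2$. Hence $W$ has a subspace $W'$ of dimension $k'$ on which $\|Dq(\xi)^\top w\|\le\epsilon\|w\|$.

*Step 3: volume.* Define $\tilde q(\xi,\chi)=q(\xi)+\epsilon\chi$ on $\mathcal N\times W$, and let

$$\mathcal A=\{(\tilde q(v),w):\ \|v\|\le2,\ \|D\tilde q(v)^\top w\|\le4\epsilon\}.$$

This set does not depend on $b$. Lemma A.2, applied to $\tilde q(2\,\cdot)$ with tolerance $8\epsilon$, gives

$$\mathrm{vol}\,\mathcal A\le P^{4(k+1)}(8\epsilon)^k\le(P^{11}/K)^k .$$

By (A.4), $\beta=\tilde q(\xi,\chi)$ with $\|\chi\|\le1$. By Step 2, $(\beta,w'+w'')\in\mathcal A$ whenever $w'\in W'$ has norm at most one and $w''\in W$ is orthogonal to $W'$ with norm at most $K^{-2}$. If $k'\ge3k/4$, these vectors fill a volume of at least $P^{-k}K^{-k/2}$. By Fubini's theorem, all such $\beta$ lie in a measurable set $Z\subset W$ of volume at most $P^{12k}K^{-k/2}=P^{-13k}$.

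Finally, by (F3), a $k\times m$ matrix whose rows are an orthonormal basis of $W$ has a $k\times k$ minor of modulus at least $m^{-k/2}$. Fix the other $m-k$ coordinates of $b$. The side of $Q$ is $r^2P^{-8}/\sqrt m$, so the condition $(b-b_0)_W\in r^2Z$ holds on a fraction at most $(mP^8)^k\,\mathrm{vol}\,Z\le P^{-4k}$ of each such section of $Q$. ∎

*Proof of Theorem 4.1:* Let $G(y)=g(\sin^2y_1,\dots,\sin^2y_n)$. Its first three derivatives are bounded by $11\Gamma\le P$, and

$$DG(y)=Dg(x)\,\mathrm{diag}\big(2\sqrt{x_i(1-x_i)}\big). \tag{A.5}$$

*Step 1: the good event.* Let $\mathcal S$ be the set of $(b,c)$ for which (2) is $\Lambda$-capped and (A.1) holds. By compactness of $X$, the set $\mathcal S$ is closed and $x_*$ is continuous on it. On $\mathcal S$, the point $x_*$ is feasible and is the unique global optimizer of (2).

Fix $c$, and let $(b,c),(b',c)\in\mathcal S$ have optimizers $x_*$ and $x_*'$. The cap at $b'$ gives $F(x_*')\le F(x_*)+\Lambda\|b-b'\|$. For the penalty function at $b$, this means $\Psi(x_*')-\Psi(x_*)\le2\Lambda\|b-b'\|$. By (A.1), the map $b\mapsto y_*$ satisfies (A.3).

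Put $s_j=P^{-2-100j}$ and $\bar\jmath=\lceil4\log(m+2)\rceil$. Since $m\le P$ and $P$ is large, $\eta\le s_{\bar\jmath}^{\,9}$. For each $j<\bar\jmath$, tile $\mathbb R^m$ with the cubes of Lemma A.3 for $s=s_j$.

The ball $\|b-\bar b\|\le2\sigma\sqrt{m/\delta}$ has probability at least $1-\delta/4$. On each cube that meets it, the Gaussian density varies by a factor at most two. The exceptional points in these cubes, over all $j$, thus have probability at most $4\bar\jmath P^{-4}\le\delta/4$.

Combining this with Lemma A.1 by Fubini's theorem, the following holds with probability at least $1-\delta$. If (2) is $\Lambda$-capped, then $(b,c)\in\mathcal S$ and $k_{s_{j+1}}(b)\le\frac34k_{s_j}(b)$ for all $j<\bar\jmath$.

Fix such a capped instance. By (A.5), $k_{s_0}(b)\le k(x_*)$. Hence $k_{s_j}(b)=0$ for $j=\lceil4\log(k(x_*)+2)\rceil$. With $B=1/s_j\ge P^{100}$, all singular values of $DG(y_*)$ exceed $1/B$, and $\eta\le B^{-9}$.

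*Step 2: linear independence.* Let $J=Dg(x_*)$ and $\mathcal I=\{i:B^{-4}\le(x_*)_i\le1-B^{-4}\}$. In (A.5), the columns outside $\mathcal I$ form a matrix of norm at most $2PB^{-2}\le1/(2B)$, and all diagonal weights are at most one. So $J$ has a right inverse $R$ with $\|R\|\le2B$ whose rows vanish outside $\mathcal I$.

Since $x_*$ minimizes $\Psi$, we have $\nabla F(x_*)^\top h+\Lambda\|Jh\|\ge0$ for all $h\in X-x_*$. The minimax theorem yields a multiplier $\mu_*$ with $\|\mu_*\|\le\Lambda$. Write $\mathcal L=L_0(\cdot,\mu_*)$. Then $R^\top p=0$, $\|\nabla^2\mathcal L\|\le P^2$, and

$$\Psi(x)\le\mathcal L(x)+2P\|g(x)-b\|. \tag{A.6}$$

*Step 3: strict complementarity.* Suppose $(x_*)_i<B^{-8}$. Let $\tau=B^{-7}$ and $h=\tau(e_i-RJe_i)$. Then $h_i=\tau$, $Jh=0$, $\|h\|\le B^{-5}$, and $x_*+h\in X$. By (A.6),

$$\Psi(x_*+h)-F_*\le\tau p_i+3P^2\|h\|^2\le\tau p_i+B^{-9}.$$

Since $(x_*)_i\le\tau/8$, the squared change in $y_i$ is at least $\big(\sqrt{(x_*)_i+\tau}-\sqrt{(x_*)_i}\big)^2\ge\tau/2$. So (A.1) gives $\tau/2\le T(\tau p_i+2B^{-9})$, and hence $p_i\ge1/(4T)$. The multiplier inequality then forces $(x_*)_i=0$. Upper bounds are treated symmetrically.

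*Step 4: growth of the augmented Lagrangian.* For $x\in X$, let $d=\|x-x_*\|$ and $r=g(x)-b$. We claim that

$$\mathcal L(x)+B^{13}\|r\|^2\ge F_*+d^2/(4T). \tag{A.7}$$

By (A.1) and (A.6),

$$\mathcal L(x)\ge F_*+d^2/T-2P\|r\|. \tag{A.8}$$

This gives (A.7) if $\|r\|\ge B^{-12}$. It also gives (A.7) if $\|r\|<B^{-12}$ and $d\ge B^{-5}$.

In the remaining case, $\hat x=x-Rr$ lies in $X$. Put $e=\|Rr\|\le2B\|r\|$. Since $JR=I$ and $R^\top p=0$,

$$\|g(\hat x)-b\|\le P(d+e)e,\qquad|\mathcal L(\hat x)-\mathcal L(x)|\le P^2(d+e)e .$$

Applying (A.8) at $\hat x$ and using $\|\hat x-x_*\|^2\ge d^2/2-e^2$, we obtain

$$\mathcal L(x)-F_*\ge\frac{d^2}{2T}-\frac{e^2}T-3P^2(d+e)e\ge\frac{d^2}{4T}-P^{11}e^2 .$$

This proves (A.7).

Steps 2–4 and (A.1) give (i)–(iii) for every $\kappa\ge B^{14}$. Finally, $B^{14}\le P^{C\log(k(x_*)+2)}$ with $C=10^4$. ∎
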